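# A Simpler Proof of the $\mathsf{TC}^0$ Bound for RoPE-based Tensor Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention lets a token attend to pairs of tokens, and Rotary Position Embedding (RoPE) makes the attention scores depend on relative positions. Li, Liang, Shi, Song and Wan showed that DLOGTIME-uniform $\mathsf{TC}^0$ circuits simulate Transformers with both features, given constant depth, polynomial precision and linear hidden dimension. Their proof passes through eleven lemmas in three papers. We prove the theorem from integer arithmetic with four short lemmas. The main step is a new way to add float point numbers with very large exponents: read the sum modulo a power of two at every scale, and keep the highest scale at which the reading is large. This replaces the known block decomposition and its case analysis, and leads to a single rounding procedure for all the algebraic operations of the model.

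## 1 Introduction

Large Language Models are built on the Transformer architecture [VSP+17], and circuit complexity describes what one forward pass of this architecture can compute. Merrill and Sabharwal [MS23a, MS23b] placed log-precision Transformers in uniform $\mathsf{TC}^0$. Chiang [Chi25] extended the bound to polynomial precision.

Two later developments concern us. RoPE [SAL+24] rotates queries and keys according to their positions, and tensor attention [SHT23, AS24] scores triples of tokens. Chen et al. [CLL+24] proved the $\mathsf{TC}^0$ bound for RoPE. Li et al. [LLS+24, Theorem 5.7] proved it for the combination of the two.

To our knowledge, theirs is the simplest existing proof of that theorem. It uses Lemmas 10, 11 and 12 of [Chi25], Lemmas 4.1 and 4.2 of [CLL+24], and six further lemmas about Kronecker products, attention matrices and layers.

The difficulty lies in the imported arithmetic. A $p$-bit float point number can have an exponent $K$ close to $2^p$. Its binary expansion is then too long to write down, and sums such as $2^K-2^K+3$ show that small terms cannot be discarded. Chiang therefore partitions the summands by the transitive closure of a proximity relation, shows that this closure is computable in constant depth, and sums each block. He then selects the two dominant block sums and rounds by a three-case analysis. We ask:

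> *Can the simulation be derived directly from integer arithmetic, without analyzing how the summands cluster?*

It can. Our contributions are the following.

- **Summation without blocks** (Lemma 4.1). One residue formula, evaluated at polynomially many scales, gives the sign and the leading bits of any sum.
- **One lemma for all the algebra** (Lemma 4.2). A single rounding procedure covers addition, multiplication, division, iterated addition, matrix products and the three Kronecker products.
- **One series evaluation for $\exp$, $\sin$ and $\cos$** (Lemmas 4.3 and 4.4). The main result (Theorem 5.1) then follows by composition, and holds for any polynomial hidden dimension.

We assume no result about float point arithmetic, power series in $\mathsf{TC}^0$, or Transformers. We import the integer arithmetic that [Chi25] also starts from. We also import Mahler's inequality for $\pi$, whose only role is to turn absolute error into relative error for sine and cosine.

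## 2 Related Work

**Computation of Transformers.** Simulating each primitive operation and composing the resulting circuits is the method of [MS23a, MS23b] and [Chi25, Theorem 13], and we keep it. See [KS26] for a survey. Recent work characterizes padded Transformers [SMCS26] and studies RoPE at fixed or logarithmic precision [JSLC26, LSH+26]. The authors of [LSH+26] observe that the bound of [CLL+24] needs only that the encoding is computable in $\mathsf{TC}^0$. They also apply Mahler's theorem to RoPE, in order to separate positions.

**Arithmetic in Threshold Circuits.** Truncating a weighted sum at every scale and inspecting residues is an idea from the simulation of weighted threshold gates by majority gates [GHR92, Hof96]. Dropping terms that are multiples of the modulus also underlies Payne–Hanek range reduction [PH83]. Lemma 4.1 adapts these ideas to exponents written in binary. Here there are exponentially many scales, and a power-of-two modulus eliminates all but polynomially many.

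Deciding a rounding by an exact test at a midpoint is standard, and [Chi25] uses it for square roots. Evaluating Taylor series in $\mathsf{TC}^0$ is classical [RT92, HAB02], and Jeřábek [Jeř23] treats the complex exponential. We claim no novelty for the method of Lemma 4.3, and prove it in the form we need.

**Roadmap.** Section 3 defines the model and states the imported facts. Section 4 proves the four lemmas. Section 5 proves the main theorem, Section 6 derives the hardness results, and Section 7 concludes.

## 3 Preliminary

Section 3.1 fixes notation, and Section 3.2 defines float point numbers. Section 3.3 states the facts we import. Sections 3.4 and 3.5 define the tensor operations and the Transformer.

### 3.1 Essential Notations

We write $[n]=\{1,\dots,n\}$ and $\mathbf i=\sqrt{-1}$. The integer $\operatorname{trunc}(y)$ is $y$ rounded toward zero. A number $y$ approximates $x$ with *relative error* $\varepsilon$ if $|y-x|\le\varepsilon|x|$.

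Dimensions and the precision parameters $p,q\ge1$ are given in unary. Other integers are given in binary, and rationals as fractions that need not be reduced.

### 3.2 Float Point Operations

**Definition 3.1** (Float point numbers and rounding, Definition 9 from [Chi25]). The set $\mathbb F_p$ consists of the numbers $r2^k$, stored as integer pairs $\langle r,k\rangle$, with
$$|r|\in\{0\}\cup[2^{p-1},2^p),\qquad k\in[-2^p,2^p).$$
For real $y$, let $\operatorname{fl}(y)$ be the nearest element of $\mathbb F_p$. Ties go to the even significand, and toward zero if that does not decide.

As in [Chi25, LLS+24], a product, a quotient or a whole iterated sum is formed exactly and then rounded. Division by zero returns a fixed value, say $0$.

**Definition 3.2** (Sparse number). A *sparse number* is a nonempty list of integer pairs $(r_j,k_j)_{j\in[N]}$. It denotes $S=\sum_j r_j2^{k_j}$.

Integers and float point numbers are sparse numbers with one term.

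### 3.3 Circuit Complexity

Throughout, $\mathsf{TC}^0$ is the class of functions computed by DLOGTIME-uniform circuits of constant depth and polynomial size, with NOT gates and unbounded fan-in AND, OR and MAJORITY gates. The class $\mathsf{NC}^1$ is also DLOGTIME-uniform.

**Fact 3.3** (Closure and integer arithmetic, [BIS90, HAB02]). $\mathsf{TC}^0$ is closed under composition, definition by cases, and applying a function to polynomially many arguments in parallel. It contains comparison, bit length and floor division of integers, and the sum, product and maximum of a list of integers.

We use two immediate consequences.

- Sums and products of lists of rationals are computable exactly in $\mathsf{TC}^0$. By the binomial theorem, so is the value at a point of $\mathbb Q[\mathbf i]$ of a rational polynomial given by its list of coefficients.
- The sum of a list of sparse numbers, and the product of two, can be formed as sparse numbers in $\mathsf{TC}^0$. For the sum, concatenate the lists. For the product, list all pairs $(rr',k+k')$.

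**Fact 3.4** (Mahler [Mah53]). For all integers $a,b\ge2$, we have $|\pi-a/b|>b^{-42}$.

### 3.4 Tensor Operations

**Definition 3.5** (Rounded matrix and Kronecker products). For matrices $B,C$ over $\mathbb F_p$ of compatible shapes,
$$
\begin{aligned}
(BC)_{a,c}&=\operatorname{fl}\Big(\sum_b\operatorname{fl}(B_{a,b}C_{b,c})\Big), &
(B\otimes C)_{(a,a'),(b,b')}&=\operatorname{fl}(B_{a,b}C_{a',b'}),\\
(B\oslash C)_{(a,a'),b}&=\operatorname{fl}(B_{a,b}C_{a',b}), &
(B\ominus C)_{a,(b,b')}&=\operatorname{fl}(B_{a,b}C_{a,b'}).
\end{aligned}
$$

### 3.5 Transformer Block

The model of [LLS+24] evaluates $\exp$, $\sin$ and $\cos$ by $\mathsf{TC}^0$ routines with relative error $2^{-p}$. We construct such routines, $\exp_p$, $\sin_p$ and $\cos_p$, in Lemma 4.4.

**Definition 3.6** (Rotation matrices). Let $\theta_1,\dots,\theta_{d/2}\in\mathbb F_p$ be predefined frequencies. For an integer $s$ with $|s|<n$, the matrix $R_s\in\mathbb F_p^{d\times d}$ is block diagonal. Its $c$-th block is
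$$\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix},\qquad \varphi=\operatorname{fl}(s\theta_c),$$
with the entries evaluated to relative error $2^{-p}$.

**Definition 3.7** (RoPE-based tensor attention layer, [LLS+24]). Let $X\in\mathbb F_p^{n\times d}$. Multiplying $X$ by five weight matrices in $\mathbb F_p^{d\times d}$ gives $Q,K_1,K_2,V_1,V_2$. For $j_1,j_2,j_3\in[n]$ and $a\in[d]$, set
$$
\begin{aligned}
Z_{j_1,(j_2,j_3)}&=\big(Q_{j_1,*}\,(R_{j_1-j_2}\ominus R_{j_1-j_3})\big)\,\big((K_1\otimes K_2)_{(j_2,j_3),*}\big)^\top,\\
A_{j_1,(j_2,j_3)}&=\exp_p\big(\operatorname{fl}(Z_{j_1,(j_2,j_3)}/d)\big),\\
D_{j_1}&=\operatorname{fl}\Big(\sum_{j_2,j_3}A_{j_1,(j_2,j_3)}\Big),\\
\mathsf{Attn}(X)_{j_1,a}&=\operatorname{fl}\big((A(V_1\oslash V_2))_{j_1,a}/D_{j_1}\big).
\end{aligned}
$$

If every $R_s$ is the identity, then $Z=Q(K_1\oslash K_2)^\top$. This is tensor attention without RoPE.

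**Definition 3.8** (Multi-layer Transformer, [LLS+24]). Let $g_0,\dots,g_m:\mathbb F_p^{n\times d}\to\mathbb F_p^{n\times d}$ be the components other than attention. Then
$$\mathsf{TF}=g_m\circ\mathsf{Attn}_m\circ\cdots\circ g_1\circ\mathsf{Attn}_1\circ g_0.$$

## 4 Complexity of Float Point Operations

Section 4.1 approximates a sparse number, and Section 4.2 rounds a quotient of two. Section 4.3 treats the exponential and trigonometric functions.

### 4.1 Approximating Sparse Numbers

At any scale, very small terms vanish under truncation, and very large terms vanish modulo a power of two. Only short integers remain.

**Lemma 4.1** (Sign and leading bits in $\mathsf{TC}^0$). Given a sparse number $S$ and a precision $q$, one can compute in $\mathsf{TC}^0$ integers $a,t$ such that
$$|S-a2^t|\le2^{-q}|a|2^t.$$
In particular, $a$ and $S$ have the same sign in $\{-1,0,1\}$.

*Proof.* Let $S=\sum_{j\in[N]}r_j2^{k_j}$ and $M=2^{q+N}$. For $t\in\mathbb Z$, define
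$$a_t=\sum_{j\in[N]}\operatorname{trunc}(r_j2^{k_j-t}),\qquad\text{so that}\qquad |S2^{-t}-a_t|<N<2^{-q}M.\tag{1}$$
Let $b_t\in[-8M,8M)$ be the residue of $a_t$ modulo $16M$. The algorithm is:

> Output $(b_t,t)$ for the largest $t$ with $|b_t|\ge M$. If there is no such $t$, output $(0,0)$.

*Complexity.* Let $L$ be the maximum of $q+N+4$ and the bit lengths of the $r_j$. The $j$-th term of $a_t$ is zero if $t\ge k_j+L$, and is a multiple of $16M$ if $t\le k_j-L$. So $b_t$ depends only on the terms with $|t-k_j|<L$, each of which has at most $2L$ bits. In particular, $b_t=0$ unless $t$ is one of the at most $2LN$ integers with $|t-k_j|<L$ for some $j$. By Fact 3.3, we can compute $b_t$ for all these $t$ in parallel and select the largest that qualifies.

*Correctness.* If $S=0$, then (1) gives $|a_t|<M$ for all $t$. Hence $b_t=a_t$ for all $t$, and the output is $(0,0)$.

Otherwise, let $s$ be the integer with $2M\le|S|2^{-s}<4M$. For every $t\ge s$, (1) gives $|a_t|<5M$, so $b_t=a_t$. It also gives $|a_s|>M$. The selected $t$ therefore exists and is at least $s$. For this $t$ we have $b_t=a_t$, and
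$$|S2^{-t}-b_t|<2^{-q}M\le2^{-q}|b_t|.\qquad\blacksquare$$

### 4.2 Rounding Quotients

An approximation leaves two candidates for the rounded value, and one sign test chooses between them.

**Lemma 4.2** (Correct rounding in $\mathsf{TC}^0$). Given $p$ and sparse numbers $S,S'$, one can compute $\operatorname{fl}(S/S')$ in $\mathsf{TC}^0$.

*Proof.* Lemma 4.1 gives both signs, so we may assume $S,S'>0$. Let $x=S/S'$. Apply Lemma 4.1 to $S$ and $S'$ with $q=p+3$, and let $y=(a/a')2^{t-t'}$ be the quotient of the approximations. Then
$$|x/y-1|\le\frac{2^{1-q}}{1-2^{-q}}<2^{-p-1}.\tag{2}$$

Let $u$ be the largest element of $\mathbb F_p$ with $u\le y$. Let $v$ be its successor, with $v=u$ if $u=\max\mathbb F_p$.

To compute them, find $k=\lfloor\log_2y\rfloor-p+1$ from $t-t'$, the bit lengths of $a,a'$, and one comparison. Then find $r=\lfloor y2^{-k}\rfloor$ by integer division; the shift $t-t'-k$ has polynomial magnitude. Now $(u,v)=(r2^k,(r+1)2^k)$, except at the two ends of the range, which are recognized from $(r,k)$. Below the least positive element $\mu$ of $\mathbb F_p$ the pair is $(0,\mu)$, and from $\max\mathbb F_p$ upward both entries are $\max\mathbb F_p$.

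We claim that $\operatorname{fl}(x)\in\{u,v\}$. This is clear if $u\le x\le v$. Otherwise, note that each positive $w\in\mathbb F_p$ has distance at least $2^{-p}w$ from every other element.

- If $x<u$, then (2) gives $x>(1-2^{-p-1})u$, so $\operatorname{fl}(x)=u$.
- If $x>v$, then either $v=\max\mathbb F_p$, or $y<v$ and (2) gives $x<(1+2^{-p-1})v$. In both cases $\operatorname{fl}(x)=v$.

Finally, $2S-(u+v)S'$ is a sparse number, so Lemma 4.1 gives its sign. Output $u$ if it is negative and $v$ if it is positive. If it is zero, apply the tie rule. $\blacksquare$

### 4.3 Approximating Exponential and Trigonometric Functions

All three functions come from the complex exponential. Both constants needed for range reduction come from $\log(1+\mathbf i)$.

**Lemma 4.3** (Complex exponential in $\mathsf{TC}^0$). Given $z\in\mathbb Q[\mathbf i]$ and $q$, one can compute in $\mathsf{TC}^0$ an integer $k$ and $w\in\mathbb Q[\mathbf i]$ such that $2^kw$ approximates $e^z$ with relative error $2^{-q}$.

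*Proof.* Let $h$ be the encoding length of $z$, so $|z|\le2^h$. Let $\varepsilon=2^{-q-3}$. The $j$-th term of
$$\sum_{j\ge1}\frac1j\Big(\frac{1+\mathbf i}2\Big)^j=\log(1+\mathbf i)=\frac{\ln2}2+\frac\pi4\,\mathbf i$$
has modulus at most $2^{-j/2}$. So the first $2(q+h+10)$ terms give rationals $\alpha$ and $\beta$ within $2^{-h-2}\varepsilon$ of $\ln2$ and $2\pi$, respectively. Using Fact 3.3, compute exactly
$$k=\Big\lfloor\frac{\operatorname{Re}z}\alpha\Big\rfloor,\quad \ell=\Big\lfloor\frac{\operatorname{Im}z}\beta\Big\rfloor,\quad \rho=z-k\alpha-\mathbf i\ell\beta,\quad w=\sum_{0\le j<q+27}\frac{\rho^j}{j!}.$$

Since $|k|+|\ell|\le2|z|+2\le2^{h+2}$, we have $2^ke^\rho=e^{z+\delta}$, where
$$\delta=k(\ln2-\alpha)+\mathbf i\ell(2\pi-\beta),\qquad|\delta|\le\varepsilon.$$
Since $|\rho|<8$ and $\operatorname{Re}\rho\ge0$,
$$|w-e^\rho|\le\sum_{j\ge q+27}\frac{8^j}{j!}\le2^{-q-27}e^{16}<\varepsilon\le\varepsilon|e^\rho|.$$
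The total relative error is at most $e^\varepsilon(1+\varepsilon)-1\le4\varepsilon<2^{-q}$. $\blacksquare$

It remains to pass from rational arguments to float point arguments.

**Lemma 4.4** ($\exp$, $\sin$ and $\cos$ in $\mathsf{TC}^0$). Let $p\le\operatorname{poly}(n)$. There are $\mathsf{TC}^0$ routines with values in $\mathbb F_p$ that compute $\exp_p(x)$ for all $x\in\mathbb F_p$, and $\sin_p(x),\cos_p(x)$ for all $x\in\mathbb F_p$ with $|x|\le2^{\operatorname{poly}(n)}$. Each has relative error $2^{-p}$, barring overflow and underflow.

*Proof.* Let $q=2p+2$. It suffices to approximate the true value with relative error $2^{-q}$ by a quotient of sparse numbers, and then apply Lemma 4.2. Indeed, rounding within range has relative error at most $1/(2^p+1)$, so the total is at most $1/(2^p+1)+2^{1-q}\le2^{-p}$.

If $|x|<2^{-q-1}$, use $1,x,1$ for $e^x,\sin x,\cos x$. Each has relative error at most $2|x|<2^{-q}$. From now on let $|x|\ge2^{-q-1}$, so that $2^{p+q}x$ is an integer.

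*Exponential.* The positive elements of $\mathbb F_p$ lie in $[2^{-2^p},2^{2^{p+1}}]$. So if $|x|>2^{p+2}$, then $\operatorname{fl}(e^x)$ is $\max\mathbb F_p$ or $0$ according to the sign of $x$, and we output it. Otherwise $x$ is a rational of polynomial length. Apply Lemma 4.3 to $z=x$ and take the real part.

*Sine and cosine.* Again $x$ is a rational of polynomial length. Let $b=2^{p+q}\lceil|x|+1\rceil$. Let $\ell\pi/2$ be the multiple of $\pi/2$ nearest to $|x|$, at distance $\Delta$.

If $\ell\ge1$, then $2|x|/\ell$ is a fraction with denominator $2^{p+q}\ell\le b$, so Fact 3.4 gives $\Delta\ge b^{-42}/2$. If $\ell=0$, then $\Delta=|x|$ satisfies the same bound. Hence
$$\min(|\sin x|,|\cos x|)=\sin\Delta\ge\Delta/2\ge b^{-43}.$$
Apply Lemma 4.3 to $z=\mathbf ix$ with precision $q+43\lceil\log_2b\rceil$. The real and imaginary parts of the result approximate $\cos x$ and $\sin x$ with relative error $2^{-q}$. $\blacksquare$

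## 5 Complexity of RoPE-based Tensor Attention Transformer

Section 5.1 proves the main result. Section 5.2 compares its conventions with those of [LLS+24].

### 5.1 Circuit Complexity of RoPE-based Tensor Attention

The circuit receives the attention parameters together with $X$. Parameters computable from $1^n$ in $\mathsf{TC}^0$ can therefore be built in by composition. The weights are arbitrary elements of $\mathbb F_p$, and the predefined rotations may be supplied in either of two forms:

- **(a)** as the matrices $R_s$, for arbitrary frequencies. This follows the layer definition in [LLS+24], which lists $R$ among the given matrices.
- **(b)** as the frequencies alone, with $|\theta_c|\le2^{\operatorname{poly}(n)}$. The circuit then computes the matrices $R_s$ using $\sin_p$ and $\cos_p$.

**Theorem 5.1** (Main result, Theorem 5.7 from [LLS+24]). Let $m=O(1)$ and $d,p\le\operatorname{poly}(n)$, and suppose that $g_0,\dots,g_m$ are in $\mathsf{TC}^0$. Then a DLOGTIME-uniform $\mathsf{TC}^0$ circuit family computes $\mathsf{TF}(X)$ exactly, for every $X\in\mathbb F_p^{n\times d}$.

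*Proof.* Definitions 3.5–3.7 evaluate an attention layer in a constant number of stages. Each stage fills an array with a constant number of indices, each ranging over polynomially many values. The positions of an entry's operands are obtained from its indices by integer arithmetic. Apart from constants, copies and sign changes, there are two kinds of entry.

1. The entry is the rounding of a product of two available numbers, a quotient of two, or a sum of polynomially many. It then equals $\operatorname{fl}(S/S')$ for sparse numbers $S,S'$ that can be formed in $\mathsf{TC}^0$. Lemma 4.2 computes it.
2. The entry is $\exp_p$ of an earlier entry or, in form (b), $\sin_p$ or $\cos_p$ of an angle. The angles satisfy $|\operatorname{fl}(s\theta_c)|\le2n|\theta_c|\le2^{\operatorname{poly}(n)}$. Lemma 4.4 computes it.

By closure under parallel application, every stage is in $\mathsf{TC}^0$. The map $\mathsf{TF}$ is a composition of $O(m)=O(1)$ such stages and the maps $g_i$. By Fact 3.3, it is in $\mathsf{TC}^0$. $\blacksquare$

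Taking every $R_s$ to be the identity gives the bound for tensor attention without RoPE [LLS+24, Theorem 4.7].

### 5.2 Remarks on the Model

**Remark 5.2** (Frequencies). Form (b) covers every fixed set of frequencies and the schedule $\theta_c=10000^{-2(c-1)/d}$ to which [LLS+24] refers. It also covers all frequencies in $[0,2\pi]$, and an exact rotation depends on its frequency only modulo $2\pi$.

Frequencies beyond $2^{\operatorname{poly}(n)}$ are covered by form (a) only. The trigonometric lemma quoted in [LLS+24] is phrased with no bound on the angle, and we neither prove nor use it in that generality. For an angle $2^K$ with $K$ near $2^p$, it asks for the binary digits of $1/\pi$ near position $K$. We know no polynomial-time algorithm for that task.

**Remark 5.3** (Evaluation order). The proof applies unchanged to any evaluation with a constant number of stages. One may bracket the products differently, form $D^{-1}$ first, or substitute other $\mathsf{TC}^0$ routines for $\exp$, $\sin$ and $\cos$.

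In [Chi25, LLS+24], rounded division is spelled out as
$$\operatorname{fl}\big((r_12^{p-1}/r_2+\eta)\,2^{k_1-k_2-p+1}\big),$$
where $\eta=0$ if $r_2$ divides $r_12^{p+1}$, and $\eta=1/8$ otherwise. This is again the rounding of a quotient of sparse numbers, so Lemma 4.2 also covers that formula taken literally.

## 6 Hardness

The hardness results of [LLS+24] follow from Theorem 5.1 just as they do there. Section 6.1 recalls the two problems, and Section 6.2 states the consequence.

### 6.1 Fixed Membership and $(A_{F,r})^*$ Closure

**Definition 6.1** (Fixed membership problem, [FK19]). Fix a morphism $h:\Sigma^+\to G$ to a finite semigroup. Fix also a set $P$ of pairs $(s,e)\in G^2$ with $se=s$ and $e^2=e$. Given $u,v\in\Sigma^+$, decide whether
$$uv^\omega\in\bigcup_{(s,e)\in P}h^{-1}(s)\,\big(h^{-1}(e)\big)^\omega.$$

**Definition 6.2** (Closure problem, [AAM03]). Fix a finite monoid $A$, a subset $F\subseteq A$ and an integer $r\ge1$. Let $A_{F,r}$ be the set of words over $A$ of length at most $r$ whose product lies in $F$. Given a word, decide whether it belongs to $(A_{F,r})^*$.

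**Fact 6.3** (Proposition 7.1 from [FK19], Theorem 7.3(a) from [AAM03]). The fixed membership problem is $\mathsf{NC}^1$-complete for suitable $h$ and $P$. For every nonsolvable monoid $A$, there are a group $F\subseteq A$ and an $r$ for which the closure problem is $\mathsf{NC}^1$-complete.

### 6.2 Hardness Result

A Transformer *solves* a problem if, after the input is embedded letter by letter, the sign of a designated output entry gives the answer. The embedding and the parameters are required to be computable in $\mathsf{TC}^0$.

**Corollary 6.4** (Section 6.3 of [LLS+24]). If $\mathsf{TC}^0\ne\mathsf{NC}^1$, then no Transformer as in Theorem 5.1, with or without RoPE, solves either complete problem of Fact 6.3.

*Proof.* Theorem 5.1 would place that problem in $\mathsf{TC}^0$. Since $\mathsf{TC}^0$ is closed under uniform constant-depth reductions, this would give $\mathsf{NC}^1\subseteq\mathsf{TC}^0$. $\blacksquare$

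## 7 Conclusion

We have derived the $\mathsf{TC}^0$ bound for RoPE-based tensor attention from integer arithmetic. Every algebraic step of the model rounds a quotient of sparse numbers, and every other step reads off a complex exponential. Cancellation between terms of very different sizes is handled by choosing the highest scale with a large residue. The argument uses the tensor structure only to bound the sizes of arrays, so it applies equally to tensor attention of any fixed order. As in the original theorem, sums are rounded once; rounding after each addition is a different model, which we do not treat.

## References

[AAM03] E. Allender, V. Arvind, M. Mahajan. Arithmetic complexity, Kleene closure, and formal power series. *Theory of Computing Systems* 36, 2003.

[AS24] J. Alman, Z. Song. How to capture higher-order correlations? Generalizing matrix softmax attention to Kronecker computation. *ICLR*, 2024.

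[BIS90] D. A. M. Barrington, N. Immerman, H. Straubing. On uniformity within $\mathsf{NC}^1$. *JCSS* 41, 1990.

[Chi25] D. Chiang. Transformers in uniform $\mathsf{TC}^0$. *TMLR*, 2025. arXiv:2409.13629.

[CLL+24] B. Chen, X. Li, Y. Liang, J. Long, Z. Shi, Z. Song. Circuit complexity bounds for RoPE-based Transformer architecture. arXiv:2411.07602.

[FK19] L. Fleischer, M. Kufleitner. The complexity of weakly recognizing morphisms. *RAIRO Theoretical Informatics and Applications* 53, 2019.

[GHR92] M. Goldmann, J. Håstad, A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity* 2, 1992.

[HAB02] W. Hesse, E. Allender, D. A. M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. *JCSS* 65, 2002.

[Hof96] T. Hofmeister. A note on the simulation of exponential threshold weights. *COCOON*, 1996.

[Jeř23] E. Jeřábek. Elementary analytic functions in $\mathsf{VTC}^0$. *Annals of Pure and Applied Logic* 174, 2023. arXiv:2206.12164.

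[JSLC26] S. Jerad, A. Svete, J. Li, R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909.

[KS26] P. Kolaitis, R. Sengupta. On the expressive power of Transformers. arXiv:2608.12671.

[LLS+24] X. Li, Y. Liang, Z. Shi, Z. Song, M. Wan. Theoretical constraints on the expressive power of RoPE-based tensor attention Transformers. arXiv:2412.18040.

[LSH+26] X. Li, Z. Sha, S. Huang, X. Yang, Z. Zhou. Rotary Transformers recognize no new regular languages. arXiv:2612.47198.

[Mah53] K. Mahler. On the approximation of $\pi$. *Indagationes Mathematicae* 15, 30–42, 1953.

[MS23a] W. Merrill, A. Sabharwal. The parallelism tradeoff: Limitations of log-precision Transformers. *TACL* 11, 2023.

[MS23b] W. Merrill, A. Sabharwal. A logic for expressing log-precision Transformers. *NeurIPS*, 2023.

[PH83] M. Payne, R. Hanek. Radian reduction for trigonometric functions. *ACM SIGNUM Newsletter* 18, 1983.

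[RT92] J. Reif, S. Tate. On threshold circuits and polynomial computation. *SIAM Journal on Computing* 21, 1992.

[SAL+24] J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, Y. Liu. RoFormer: Enhanced Transformer with rotary position embedding. *Neurocomputing* 568, 2024.

[SHT23] C. Sanford, D. Hsu, M. Telgarsky. Representational strengths and limitations of Transformers. *NeurIPS*, 2023.

[SMCS26] A. Svete, W. Merrill, R. Cotterell, A. Sabharwal. Revisiting padded Transformer expressivity: Which architectural choices matter and which don't. arXiv:2605.30523.

[VSP+17] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
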